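# A Short Proof of Global Convergence for Decentralized Policy Gradient on the Mean-Field Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized policy gradient lets a large team of agents learn a common controller without a coordinator. For the mean-field linear quadratic regulator (LQR), Liu, Yang, Lu and Wang proposed such a method, MF-DPGM, and stated an explicit $O(1/t)$ bound on its cost and consensus errors. In this paper, we give a short, self-contained proof of that bound, with smaller constants. Because all agents minimize the same cost, the local gradients bound the disagreement directly, and the descent of the network average bounds the local gradients. These two inequalities replace the analysis of the augmented Lagrangian, and they also show that every iterate is stabilizing. Our hypothesis follows from the original one. It can always be met by scaling the step sizes, whereas the original one holds only when the starting policy is already optimal.

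**Keywords:** Multi-Agent Reinforcement Learning, Decentralized Optimization, Linear Quadratic Regulator, Global Convergence

## 1. Introduction

Mean-field models make multi-agent control tractable by letting agents interact only through their average state. In the linear quadratic case, a policy is a pair of gain matrices shared by all agents. Liu et al. (2020) learn these matrices by MF-DPGM, in which each agent keeps its own copy and communicates only with its neighbors. Their main result, Theorem L-4.2, says that the best error among the first $t$ iterates is $O(1/t)$, with explicit constants. Throughout, the prefix "L-" refers to their numbering.

**Motivation for a new proof.** The original argument uses eight lemmas, several of them proved by reference. It bounds the increments of a dual variable by second differences of the iterates, and then adds correction terms to an augmented Lagrangian until it decreases. This machinery was designed for agents with unrelated objectives, and it controls only the *average* of the local gradients. Gradient domination needs *each* local gradient. Equation L-(F.39) passes from one to the other by equating a mean of squares with the square of a mean, which is valid only when the local gradients coincide.

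We estimate the local gradients directly. Our contributions are the following. (1) We prove the bound of Theorem L-4.2 from two elementary inequalities and one induction. (2) We replace the original condition on the whole trajectory by a weaker one, checked once before the run. (3) We prove the required facts about LQR from scratch, obtaining smoothness from Cauchy's estimates in place of a chain of perturbation lemmas.

**Related Work.** The potential function of Liu et al. (2020) comes from Sun and Hong (2018), and the iteration is a weighted form of EXTRA (Shi et al., 2015). The summed recursion (3.4) and the quadratic quantity in Lemma B.3 are taken from the convex analysis of EXTRA. There the quantity is centered at an optimal solution, while we center it at the moving average.

Following the descent of the network average is standard (Lian et al., 2017), as is combining estimates that bound one another (Nedić et al., 2017). Taheri and Thrampoulidis (2023) exploit vanishing local gradients for plain decentralized gradient descent. Yi et al. (2019), Alghunaim and Yuan (2022), and Ou and Lu (2026) prove linear rates for related primal-dual methods under gradient domination. They allow different local objectives but assume global smoothness, which the LQR cost lacks.

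On the control side, Lemma B.1 and its proof are due to Fazel et al. (2018). The analyticity of the cost, which Lemma B.2 makes quantitative, appears in Bu et al. (2019).

**Notations.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $[t]=\{1,\dots,t\}$. An $n\times n$ matrix $S$ acts on a tuple $\theta=(\theta^1,\dots,\theta^n)$ of matrices through the agent index. For $S\succeq0$ we set $\langle\theta,\phi\rangle_S=\langle\theta,S\phi\rangle$ and $\|\theta\|_S^2=\langle\theta,\theta\rangle_S$. We use the identity
$$2\langle\theta-\phi,\theta\rangle_S=\|\theta\|_S^2-\|\phi\|_S^2+\|\theta-\phi\|_S^2. \tag{1.1}$$

## 2. Problem Formulation

There are $n\ge2$ agents with i.i.d. initial states and dynamics
$$x^i_{t+1}=Ax^i_t+Bu^i_t+\bar A\bar x_t+w^i_t .$$
Here $\bar x_t$ is the average state and the $w_t^i$ are independent standard Gaussian vectors. Agent $i$ pays $x_t^{i\top}Qx_t^i+u_t^{i\top}Ru_t^i+\bar x_t^\top\bar Q\bar x_t$, with discount factor $\gamma\in(0,1)$ and $Q,\ Q+\bar Q,\ R\succ0$.

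Put $y_t^i=x_t^i-\bar x_t$. Under the policy $u_t^i=My_t^i+N\bar x_t$, the processes $y_t^i$ and $\bar x_t$ have closed-loop matrices $A+BM$ and $A+\bar A+BN$. Their noise covariances are $(1-1/n)I$ and $I/n$. Summing the discounted second moments shows that the costs $C(M)$ and $C(N)$ of Liu et al. both have the form
$$C(X)=\operatorname{Tr}\big[(Q'+X^\top R'X)\Sigma_X\big],\qquad \Sigma_X=\sum_{t\ge0}A_X^t\Psi(A_X^t)^\top,\qquad A_X=A'+B'X, \tag{2.1}$$
with the following data.

| $X$ | $A'$ | $B'$ | $Q'$ | $R'$ | $\Psi$ |
|---|---|---|---|---|---|
| $M$ | $\sqrt\gamma A$ | $\sqrt\gamma B$ | $Q$ | $R$ | $\mathbb E\,y_0^iy_0^{i\top}+\frac{\gamma(n-1)}{(1-\gamma)n}I$ |
| $N$ | $\sqrt\gamma(A+\bar A)$ | $\sqrt\gamma B$ | $n(Q+\bar Q)$ | $nR$ | $\mathbb E\,\bar x_0\bar x_0^\top+\frac{\gamma}{(1-\gamma)n}I$ |

The algorithm treats $M$ and $N$ separately, so we fix either one and drop the primes. The function $C$ is the same for every agent. We assume $C(0)<\infty$, since the algorithm starts by evaluating $\nabla C(0)$.

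Let $\xi=\sigma_{\min}(\Psi)>0$. The cost is finite exactly on the open set where $A_X$ has spectral radius below one. It is lower semicontinuous and at least $\operatorname{Tr}(Q\Psi)+\xi\sigma_{\min}(R)\|X\|^2$. Hence it has a minimizer $X^*$, with value $C^*>0$. Define
$$\Delta=C(0)-C^*,\qquad \alpha=\frac{\|\Sigma_{X^*}\|_2}{\xi^2\sigma_{\min}(R)} .$$
The constant $\alpha_g$ of Theorem L-4.2 is the larger, over the two blocks, of this expression computed with the initial second moment in place of $\Psi$ and with the unscaled $R$. Thus $\alpha\le\alpha_g$.

## 3. The Approach and Algorithm

Agent $i$ holds a copy $\theta^i$ of the policy. The team minimizes $\widetilde C(\theta)=\frac1n\sum_iC(\theta^i)$ subject to agreement of the copies.

**Communication Structure.** The agents form a connected undirected graph with edge set $\mathcal E$, edge weights $\sigma_{ij}>0$ and vertex weights $\gamma_i>0$. Define symmetric matrices $L$ and $H$ by
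$$\|\theta\|_L^2=\sum_{\{i,j\}\in\mathcal E}\sigma_{ij}^2\|\theta^i-\theta^j\|^2,\qquad \|\theta\|_H^2=\sum_{\{i,j\}\in\mathcal E}\sigma_{ij}^2\|\theta^i+\theta^j\|^2+\sum_i\gamma_i^2\|\theta^i\|^2 .$$
The first quantity is the consensus error of Liu et al. With $\omega_i=\sum_{j\sim i}\sigma_{ij}^2$ and $\eta_i^2=2\omega_i+\gamma_i^2$, we have $D:=H+L=\operatorname{diag}(\eta_i^2)$. Put
$$\mathcal C=\sum_i\eta_i^2=4\sum_{\{i,j\}\in\mathcal E}\sigma_{ij}^2+\sum_i\gamma_i^2,\qquad \bar\theta=\frac1{\mathcal C}\sum_i\eta_i^2\theta^i .$$

Let $1/\kappa$ be the smallest nonzero eigenvalue of $H^{-1}L$. The kernel of $L$ consists of the constant tuples. Since $H\mathbf 1=D\mathbf 1$, its $H$-orthogonal complement is $\{e:\bar e=0\}$. On this complement $\|e\|_H^2\le\kappa\|e\|_L^2$, so
$$\|e\|_D^2\le(1+\kappa)\|e\|_L^2\qquad\text{whenever }\bar e=0. \tag{3.1}$$

### 3.1 The MF-DPGM Algorithm

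As in Theorem L-4.2, gradients are exact. Write $g_k=\frac1n(\nabla C(\theta_k^i))_{i\in[n]}$.

**Initialization:**
$$\theta_{-1}=0,\qquad \theta_0^i=-\nabla C(0)/(n\eta_i^2). \tag{3.2}$$

**Communication and update:** Multiplying the update L-(3.3) by $\eta_i^2$ gives
$$D\theta_{k+1}=H(2\theta_k-\theta_{k-1})-(g_k-g_{k-1}),\qquad k\ge0. \tag{3.3}$$

Let $s_k=\theta_{-1}+\dots+\theta_k$. Summing (3.3), starting from (3.2), we get
$$H(\theta_{k+1}-\theta_k)+Ls_{k+1}+g_k=0,\qquad k\ge-1. \tag{3.4}$$
Summing this over the agents shows that the weighted average takes a gradient step:
$$\bar\theta_{k+1}=\bar\theta_k-\frac1{n\mathcal C}\sum_i\nabla C(\theta_k^i). \tag{3.5}$$

**Conventions.** A few misprints in Liu et al. (2020) need a reading. We take $H$ to be the symmetric matrix that occurs in their update. In their formula for $\kappa$, we take $F$ to be the incidence matrix, as in Sun and Hong (2018), and the eigenvalue to be the smallest nonzero one. In L-(4.1), we read $\Omega$ as $\operatorname{diag}(\omega_i)$, as L-(F.42) does.

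Finally, their Algorithm 1 prints (3.2) without the minus sign, which their identity L-(F.36) requires at $k=-1$. Under the original hypothesis the sign makes no difference, by Proposition 4.3.

## 4. Theoretical Results and Analysis

The cost blows up at the boundary of the stabilizing set, so smoothness must be local. We call $C$ *$(\beta,\rho)$-smooth* if, whenever $C(X)\le C(0)$, the cost is finite and $\nabla C$ is $\beta$-Lipschitz on the closed ball of radius $\rho$ about $X$.

**Condition 4.1.** The cost $C$ is $(\beta,\rho)$-smooth for
$$\beta:=\frac{n\min_i\eta_i^2}{5(1+\kappa)},\qquad \rho:=\frac{\sqrt{n\mathcal C\Delta}}{\beta}. \tag{4.1}$$

This asks only that the step sizes be small. For each $a\ge C(0)$, Lemma B.2 shows that $C$ is $(\beta_a,\rho_a)$-smooth, with explicit, polynomially bounded $\beta_a$ and $1/\rho_a$. So it suffices that $\beta\ge\beta_a$ and $\rho\le\rho_a$. Multiplying all $\sigma_{ij}^2$ and $\gamma_i^2$ by $\lambda$ fixes $\kappa$, multiplies $\beta$ by $\lambda$, and divides $\rho$ by $\sqrt\lambda$. Hence any weights satisfy the condition after scaling.

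Define the error and the initial gap by
$$\varepsilon_k=|\widetilde C(\theta_k)-C^*|+\|\theta_k\|_L^2,\qquad \Delta_0=\widetilde C(\theta_0)-C^* .$$
Theorem L-4.2 uses the constant $\mathcal C'=\Delta_0+\frac2n\sum_i\|\nabla C(0)\|^2/\beta_i$, where the $\beta_i>0$ are its smoothness constants. We need only that $\mathcal C'\ge\Delta_0$.

**Theorem 4.2.** *Under Condition 4.1, every iterate of MF-DPGM has finite cost, and $\sum_{k\ge0}\varepsilon_k\le3\alpha\mathcal C\Delta_0$. In particular, for every $t\ge1$,*
$$\min_{s\in[t]}\varepsilon_s\le\frac{3\alpha\mathcal C\Delta_0}{t}\le\frac{8\alpha_g\mathcal C\mathcal C'}{t}+\frac{20\,\mathcal C'}{t}. \tag{4.2}$$

*Proof.* The argument is given in Appendix B.3. □

The right side of (4.2) is the bound of Theorem L-4.2. Since the errors are summable, the bounds for $M$ and $N$ may also be added to control both blocks at a common index $s$.

It remains to compare the hypotheses. The original Condition L-4.1 has two parts. With $c=\max\{1,6\kappa\}$, the first requires, for every $i$,
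$$\frac{\omega_i+\gamma_i^2}{2}\ge\frac{(2c+1)\beta_i}{n}+\frac{4\kappa\beta_i^2}{n^2\gamma_i^2},\qquad \gamma_i^2\ge\frac{\beta_i}{n}. \tag{4.3}$$
The second requires, for every $i$ and every $k\ge1$,
$$\gamma_i^2\mathcal F(\theta_k^i)-\Big(\gamma_i^2+\frac{\beta_i}n\Big)\mathcal F(\theta_{k-1}^i)\ge\sum_{j\sim i}\sigma_{ij}^2\Big(\|\theta_k^i\|+\|\theta_{k-1}^i\|+\mathcal F(\theta_{k-1}^j)-2\mathcal F(\theta_k^i)\Big). \tag{4.4}$$
Here, with the unscaled $A,B$ and a constant $b>0$,
$$\mathcal F(X)=\min\Big\{\frac{b}{(\|A+BX\|+1)\|B\|C(X)},\ \|X\|\Big\}.$$

**Proposition 4.3.** *Inequality (4.3) implies $\beta\ge\min_i\beta_i$. If the iterates are defined and satisfy (4.4), with either sign in (3.2), then $\nabla C(0)=0$ and $\rho=0$. Hence Condition L-4.1 implies Condition 4.1, and Theorem 4.2 contains Theorem L-4.2.*

So the printed hypothesis holds only when the zero policy is optimal. Our proof of Theorem 4.2 makes no use of this degeneracy.

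The purpose of (4.4) was to keep the iterates in a region where the smoothness constants are valid. If that is assumed outright, (4.3) alone suffices, by part (a) below. Liu et al. also label the two terms of their bound as a cost bound and a consensus bound, and part (b) recovers each separately. Neither part is needed for Theorem 4.2.

**Proposition 4.4.** *(a) Let $a\ge C(0)$. If (4.3) holds with all $\beta_i\ge\beta_a$, and all $\theta_k^i$ have cost at most $a$, then the conclusions of Theorem 4.2 hold.*

*(b) Under Condition 4.1,*
$$\sum_{k\ge1}\big(\widetilde C(\theta_k)-C^*\big)\le\alpha\mathcal C\Delta_0,\qquad \sum_{k\ge1}\|\theta_k\|_L^2\le4\Delta_0 .$$

Both propositions are proved in Appendix C.

## 5. Conclusion

We proved the convergence bound for MF-DPGM by combining one consensus estimate with one descent estimate. The simplification comes from exchangeability: the agents share a cost, so each local gradient vanishes at the optimum and can serve as the measure of progress. The argument uses only local smoothness and gradient domination, and so applies to any shared cost with these properties. Like the original theorem, it concerns exact gradients.

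## Appendix A. Proof Sketch

We track the deviations from the average, the consensus error, and the local gradients:
$$e_k^i=\theta_k^i-\bar\theta_k,\qquad \ell_k=\|\theta_k\|_L^2,\qquad G_k^2=\frac1n\sum_i\|\nabla C(\theta_k^i)\|^2,\qquad S_t=\sum_{k=-1}^{t-1}G_k^2 .$$
Note that $\ell_k=\|e_k\|_L^2$ and $G_k^2=n\|g_k\|^2$. The definition of $\beta$ and (3.1) give
$$\mathcal C\ge n\min_i\eta_i^2\ge5\beta,\qquad \|e_k\|^2\le\frac{n\ell_k}{5\beta}. \tag{A.1}$$

Pairing the recursion with $e_{k+1}$ bounds $\sum\ell_k$ by $\frac4{5\beta}\sum G_k^2$. Each step lowers $\mathcal C\cdot C(\bar\theta_k)$ by at least $\frac7{10}G_k^2-\frac\beta4\ell_k$. Together these give $\sum G_k^2\le2\mathcal C\Delta$. This bound keeps every agent within $\rho$ of the average, and gradient domination turns it into the theorem.

## Appendix B. Detailed Proof of Main Results

### B.1 Lemmas for the Geometry of the Cost

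For $X$ of finite cost, let $P\succeq Q$ be the solution of
$$P=Q+X^\top RX+A_X^\top PA_X. \tag{B.1}$$
Since $\Sigma_X-A_X\Sigma_XA_X^\top=\Psi$, we have $C(X)=\operatorname{Tr}(P\Psi)$.

**Lemma B.1** (Gradient domination). *If $C(X)<\infty$, then $C(X)-C^*\le\frac\alpha4\|\nabla C(X)\|^2$.*

*Proof.* Put $E=RX+B^\top PA_X$. For $Y=X+Z$ of finite cost, (B.1) gives
$$Q+Y^\top RY+A_Y^\top PA_Y-P=Z^\top E+E^\top Z+Z^\top(R+B^\top PB)Z=:W .$$
Taking the trace against $\Sigma_Y$ yields $C(Y)-C(X)=\operatorname{Tr}(W\Sigma_Y)$. Letting $Z\to0$, we find $\nabla C(X)=2E\Sigma_X$. As $\Sigma_X\succeq\xi I$, it follows that $\|E\|\le\|\nabla C(X)\|/(2\xi)$.

Completing the square gives $W\succeq-E^\top R^{-1}E$. With $Y=X^*$ we obtain $C(X)-C^*\le\|\Sigma_{X^*}\|_2\|E\|^2/\sigma_{\min}(R)$, and the claim follows. □

**Lemma B.2** (Local smoothness). *For $a\ge C(0)$, put $\mu=\xi\sigma_{\min}(Q)/a\le1$ and*
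$$\rho_a=\frac{\mu^{3/2}}{8(1+\|B\|_2)},\qquad K=\frac{4\operatorname{Tr}\Psi}{\mu^2}\bigg[\|Q\|_2+\|R\|_2\Big(1+\sqrt{\tfrac{a}{\xi\sigma_{\min}(R)}}\Big)^2\bigg],\qquad \beta_a=\frac{2K}{\rho_a^2}.$$
*If $C(X)\le a$, then on the closed ball of radius $\rho_a$ about $X$ the cost is finite, $\|\nabla C\|\le\beta_a\rho_a/2$, and $\nabla C$ is $\beta_a$-Lipschitz.*

*Proof.* We have $\|X\|^2\le a/(\xi\sigma_{\min}(R))$ and $\sigma_{\min}(Q)I\preceq P\preceq(a/\xi)I$. So the operator norm $|T|=\|P^{1/2}TP^{-1/2}\|_2$ is within a factor $\mu^{-1/2}$ of $\|T\|_2$. Also $Q\succeq\mu P$, so (B.1) gives $|A_X|\le\sqrt{1-\mu}\le1-\mu/2$.

For complex $Y$ with $\|Y-X\|\le2\rho_a$, it follows that $|A_Y|\le1-\mu/4$. Hence $\sum_t\|A_Y^t\|_2^2\le4/\mu^2$, with uniform convergence. The series (2.1) therefore defines a holomorphic function bounded by $K$ on this complex ball.

Apply Cauchy's estimates on discs of radius $\rho_a$ centered at real points within $\rho_a$ of $X$. In every real unit direction, they bound the first derivative by $K/\rho_a$ and the second by $2K/\rho_a^2$. □

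### B.2 Lemmas for the Progress of the Iterations

**Lemma B.3** (Local gradients bound the disagreement). *If the iterates before time $t$ have finite cost, then*
$$\sum_{k\le t}\ell_k\le\frac4{5\beta}S_t .$$

*Proof.* Let $V_k=\|e_k\|_H^2+\|s_k\|_L^2$, so that $V_{-1}=\ell_{-1}=0$. Pair (3.4) with $e_{k+1}$. Constant tuples are $H$-orthogonal to $e_{k+1}$, and $Le_{k+1}=L(s_{k+1}-s_k)$. Therefore
$$\langle e_{k+1}-e_k,e_{k+1}\rangle_H+\langle s_{k+1}-s_k,s_{k+1}\rangle_L=-\langle g_k,e_{k+1}\rangle .$$
Apply (1.1) on the left and (A.1) on the right:
$$V_{k+1}-V_k+\ell_{k+1}\le2G_k\sqrt{\frac{\ell_{k+1}}{5\beta}}\le\frac{\ell_{k+1}}2+\frac{2G_k^2}{5\beta}.$$
Sum over $-1\le k<t$ and use $V_t\ge0$. □

Call step $k$ *smooth* if the following hold, with all the costs involved finite:

- $\nabla C$ is $\beta$-Lipschitz on the segment $[\bar\theta_k,\bar\theta_{k+1}]$;
- $\|\nabla C(\theta_k^i)-\nabla C(\bar\theta_k)\|\le\beta\|e_k^i\|$ for every $i$.

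**Lemma B.4** (Descent of the average). *If step $k$ is smooth, then*
$$\mathcal C\big(C(\bar\theta_k)-C(\bar\theta_{k+1})\big)\ge\frac7{10}G_k^2-\frac\beta4\ell_k .$$

*Proof.* By the second property, Cauchy–Schwarz and (A.1),
$$\frac1n\sum_i\langle\nabla C(\bar\theta_k),\nabla C(\theta_k^i)\rangle\ge G_k^2-\frac{\beta\|e_k\|}{\sqrt n}G_k\ge G_k^2-G_k\sqrt{\frac{\beta\ell_k}5}\ge\frac45G_k^2-\frac\beta4\ell_k .$$
By (3.5), the left side is $\mathcal C$ times the first-order decrease of $C$ from $\bar\theta_k$ to $\bar\theta_{k+1}$. That step has length at most $G_k/\mathcal C$. So the Taylor remainder is at most $\beta G_k^2/(2\mathcal C^2)\le G_k^2/(10\,\mathcal C)$. □

### B.3 Proof of Theorem 4.2

*Proof.* If $\Delta=0$, then $\nabla C(0)=0$, all iterates are zero, and all errors vanish. So assume $\Delta>0$, and put $r=\sqrt{2\Delta/\beta}$. By (A.1), $r\le\rho$.

If $C(X)\le C(0)$, a move of length $r$ against the gradient gives $C^*\le C(0)-r\|\nabla C(X)\|+\beta r^2/2$. Since $\Delta=\beta r^2/2$, this says
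$$\|\nabla C(X)\|\le\beta r\qquad\text{whenever }C(X)\le C(0). \tag{B.2}$$

We show by induction that every step is smooth. Let $t\ge-1$, and suppose that all steps $-1\le k<t$ are smooth. Summing Lemma B.4 and applying Lemma B.3 gives
$$\mathcal C\big(C(0)-C(\bar\theta_t)\big)\ge\frac7{10}S_t-\frac15S_t=\frac12S_t .$$
Hence
$$C(\bar\theta_t)\le C(0),\qquad S_t\le2\mathcal C\Delta. \tag{B.3}$$
By Condition 4.1, the cost is finite and $\nabla C$ is $\beta$-Lipschitz on the ball of radius $\rho$ about $\bar\theta_t$. This ball contains every $\theta_t^i$, because (A.1) and Lemma B.3 give
$$\|e_t\|^2\le\frac{4nS_t}{25\beta^2}\le\frac8{25}\rho^2\le\Big(\frac{3\rho}5\Big)^2 .$$
With (B.2) we get $\|\nabla C(\theta_t^i)\|\le2\beta\rho$, and then (3.5) gives $\|\bar\theta_{t+1}-\bar\theta_t\|\le2\rho/5$. So the ball contains $\bar\theta_{t+1}$ too, and step $t$ is smooth.

Thus every iterate has finite cost, and (B.3) holds for all $t$. Lemmas B.1 and B.3 now give
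$$\sum_{k\ge0}\big(\widetilde C(\theta_k)-C^*\big)\le\frac{\alpha\mathcal C\Delta}2,\qquad \sum_{k\ge0}\ell_k\le\frac{8\mathcal C\Delta}{5\beta}, \tag{B.4}$$
where all summands are nonnegative.

It remains to compare constants. At $X=0$, Lemma B.1 and (B.2) give $\Delta\le\alpha\beta\Delta/2$, so $1/\beta\le\alpha/2$. By (3.2), (A.1) and (B.2), we have $\|\theta_0^i\|\le r/5$. Hence
$$C(\theta_0^i)\ge C(0)-\frac{\beta r^2}5-\frac{\beta r^2}{50}\ge C(0)-\frac\Delta2,$$
so $\Delta\le2\Delta_0$. Therefore
$$\sum_{k\ge0}\varepsilon_k\le\Big(\frac12+\frac45\Big)\alpha\mathcal C\Delta\le3\alpha\mathcal C\Delta_0 .$$
A minimum of $t$ terms is at most their average, which gives (4.2). □

## Appendix C. Comparison with the Original Statement

### C.1 Proof of Proposition 4.3

*Proof.* We have $4c+2=c+(3c+2)\ge6\kappa+5$. So (4.3) gives $n\eta_i^2\ge(4c+2)\beta_i\ge5(1+\kappa)\beta_i$, which proves the first claim.

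Now assume (4.4). If $B=0$, the gradient formula in the proof of Lemma B.1 gives $\nabla C(0)=0$. Otherwise $\mathcal F$ is bounded, because $C\ge C^*>0$. Using $\|X\|\ge\mathcal F(X)\ge0$ on the right side of (4.4) and rearranging, we get
$$\mathcal F(\theta_k^i)\ge\Big(1+\frac{\beta_i}{n(\gamma_i^2+\omega_i)}\Big)\mathcal F(\theta_{k-1}^i)\qquad\text{for all }k\ge1 .$$
Boundedness forces $\mathcal F(\theta_0^i)=0$. The iterates are defined, so $C(\theta_0^i)<\infty$ and therefore $\theta_0^i=0$. With either sign in (3.2), this means $\nabla C(0)=0$.

Lemma B.1 then gives $\Delta=0$. Thus $\rho=0$, and Condition 4.1 holds trivially. □

### C.2 Proof of Proposition 4.4

*Proof of (a).* By Proposition 4.3, $\beta\ge\beta_a$. By Lemma B.2, gradients on $\{C\le a\}$ have norm at most $\beta\rho_a/2$. Hence any $X,Y$ in this set satisfy $\|\nabla C(X)-\nabla C(Y)\|\le\beta\|X-Y\|$: use Lemma B.2 if $\|X-Y\|\le\rho_a$, and the triangle inequality otherwise.

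In the induction of Appendix B.3, (B.3) puts $\bar\theta_t$ in this set, and the $\theta_t^i$ lie in it by assumption. Moreover, (3.5) gives $\|\bar\theta_{t+1}-\bar\theta_t\|\le\rho_a/10$. So every step is smooth.

Finally, the step $-\nabla C(X)/\beta$ has length at most $\rho_a$ and lowers the cost by at least $\|\nabla C(X)\|^2/(2\beta)$, which gives (B.2). Also $\|\theta_0^i\|\le\rho_a$. The rest of the proof is unchanged. □

*Proof of (b).* The cost bound follows from (B.4) and $\Delta\le2\Delta_0$. For the consensus bound, put $\tau=1+\kappa$ and, for $k\ge0$,
$$z_k=e_k-e_{k-1},\qquad b_k=\|z_{k+1}-z_k\|_H,\qquad d_k=\sqrt\tau\,\|g_k-g_{k-1}\|_{D^{-1}} .$$
Let $U=\sum_{k\ge0}d_k^2$, which is finite by (B.3), and let $J=\|e_0\|_D^2$. By (3.2) and (B.2),
$$\tau J\le\tau\|\theta_0\|_D^2\le\frac{\|\nabla C(0)\|^2}{5\beta}\le\frac{2\Delta}5 .$$

For any tuple $y$ with $\bar y=0$, (3.3) and (3.1) give
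$$\langle z_{k+1}-z_k,y\rangle_H+\langle e_{k+1},y\rangle_L\le d_k\|y\|_L . \tag{C.1}$$
Take $y=2z_{k+1}$, apply (1.1), and sum as in Lemma B.3:
$$\sum_{k\ge0}\Big(b_k^2+\frac12\|z_{k+1}\|_L^2\Big)\le J+2U. \tag{C.2}$$

By Appendix B.3, both $\theta_{k-1}^i$ and $\theta_k^i$ lie within $3\rho/5+2\rho/5=\rho$ of $\bar\theta_{k-1}$. Smoothness and $\beta/n\le\eta_i^2/(5\tau)$ therefore give
$$25\tau d_k^2\le\|\theta_k-\theta_{k-1}\|_D^2\le G_{k-1}^2/\mathcal C+\|z_k\|_D^2 .$$
Summing, and using (B.3), (3.1) and (C.2), we get $25\tau U\le2\Delta+J+2\tau(J+2U)$. Hence $21\tau U\le16\Delta/5$, and $\tau U\le\Delta/6$.

Finally, $y=e_{k+1}$ in (C.1) gives $\sqrt{\ell_{k+1}}\le d_k+\sqrt\tau\,b_k$. Therefore
$$\sum_{k\ge1}\ell_k\le2U+2\tau(J+2U)\le2\tau J+6\tau U\le2\Delta\le4\Delta_0 .\qquad\square$$
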